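# Weights vs. Weights and Unlabeled Data: Which $\mathcal H$-Inconsistent Surrogates Can Be Repaired without Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a convex surrogate over linear scoring functions can give a poor multiclass classifier even when a linear model labels the data perfectly (Long and Servedio, 2013). For the one-vs-all logistic and hinge surrogates, Zhang and Agarwal (2020) remove this defect by training over a class of piecewise linear scoring functions, at the cost of convexity and of independent training. We ask whether the defective linear solution already determines the true classifier. The answer is different for the two surrogates. One-vs-all logistic regression can perform at chance level, yet a convex problem built from its outputs on *unlabeled* data recovers the true classifier. For the one-vs-all hinge surrogate, there are $n$ linearly realizable $n$-class problems with the same instance distribution and the same unique minimizer whose labels are pairwise different with probability arbitrarily close to one. More generally, we classify convex one-vs-all surrogates and symmetric convex sum-zero surrogates for $n\ge3$. The learned weights suffice exactly when the surrogate is monotone in the margins. The weights together with unlabeled data suffice exactly when it is monotone or has the form $\Phi(\mathbf u)-cu_y$ with $\Phi$ differentiable. For all remaining surrogates, in high enough dimension, no label-free procedure beats random guessing in the worst case.

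## 1 Introduction and Background

Let $D$ be a distribution on $\mathbb R^d\times[n]$, where $n\ge3$, and let $\mathrm{er}^{0\text{-}1}_D[h]=\mathbf P(h(X)\ne Y)$ be the error of a classifier $h$. Many algorithms pick a convex surrogate $\psi$, minimize
$$\mathrm{er}^\psi_D[\mathbf f]=\mathbf E[\psi(Y,\mathbf f(X))]$$
or its empirical version over the class $\mathcal F_{\rm lin}$ of affine scoring functions, and predict with $\operatorname{argmax}\circ\,\mathbf f$. When the labels come from the class $\mathcal H_{\rm lin}$ of linear multiclass models, one would like the error to tend to zero. This property is called realizable $\mathcal H_{\rm lin}$-consistency.

**Surrogate losses and $\mathcal H$-consistency.** Long and Servedio [7] proved that the Crammer–Singer surrogate has this property and that the one-vs-all logistic surrogate lacks it. Zhang and Agarwal [12] restored it for one-vs-all surrogates by replacing $\mathcal F_{\rm lin}$ with the class $\mathcal F_{\rm spwlin}$ of scores $f_y=g_y-\max_{k\ne y}g_k$, where $\mathbf g$ is affine. As they point out, the new problem is non-convex and no longer splits into $n$ binary problems. Later work established quantitative $\mathcal H$-consistency bounds, and negative results, for several families of surrogates [1, 8]. All of these results evaluate a scoring function through its argmax.

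This leaves open whether an inconsistent surrogate has *lost* the true classifier or has only stored it in a form that argmax cannot read. We therefore ask: given the minimizer over $\mathcal F_{\rm lin}$, and possibly unlabeled data, can the true classifier be recovered without consulting the labels again?

**Moments and distillation.** Our positive result builds on known ideas. A halfspace is determined by its first moments under a known distribution [3]. For losses in which the label enters linearly, such as the Fenchel–Young losses [2], the risk of a linear model depends on the labels only through such moments; see Patrini et al. [9]. Closest to our argument, Gopalan et al. [6] show for binary labels that fitted generalized linear models match these moments, and that a moment-matching predictor can replace the labels when evaluating any loss of this form. Students that improve on logistic teachers under label noise are studied in [4, 5]. To our knowledge, these ideas have not been applied to the inconsistency above, and no converse was known.

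**Table 1.** What suffices to recover a linear target from the minimizer over $\mathcal F_{\rm lin}$ (Theorem 5). Here $\mathrm{OvA}(\phi_1,\phi_0)=\phi_1(u_y)+\sum_{k\ne y}\phi_0(-u_k)$ and $\ell(t)=\ln(1+e^{-t})$. The first four rows and the last use sum-zero scores.

| Surrogate | $\psi(y,\mathbf u)$ | Weights | Weights and unlabeled data |
|---|---|:-:|:-:|
| Multiclass logistic | $\ln\sum_ke^{u_k}-u_y$ | ✓ | ✓ |
| Crammer–Singer | $\max_{k\ne y}(1-u_y+u_k)_+$ | ✓ | ✓ |
| Weston–Watkins | $\sum_{k\ne y}(1-u_y+u_k)_+$ | ✓ | ✓ |
| Least squares | $\lVert\mathbf u-\mathbf e_y\rVert^2$ | ✕ | ✓ |
| One-vs-all logistic | $\mathrm{OvA}(\ell,\ell)$ | ✕ | ✓ |
| Reweighted one-vs-all logistic | $\mathrm{OvA}(w\ell,\ell)$, $0<w\ne1$ | ✕ | ✕ |
| One-vs-all hinge, squared hinge, exponential | $\mathrm{OvA}(\phi,\phi)$, $\phi=(1-t)_+,\ (1-t)_+^2,\ e^{-t}$ | ✕ | ✕ |
| Lee–Lin–Wahba | $\sum_{k\ne y}(1+u_k)_+$ | ✕ | ✕ |

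**Our contributions.** First, we show that one-vs-all logistic regression needs no change of scoring function class. One can train the usual $n$ independent linear models and then solve one convex problem that uses no labels. The result is exactly multiclass logistic regression (Theorem 2 and Corollary 6).

Second, and mainly, we prove that monotonicity and this moment-matching mechanism are the only two ways for a surrogate in our families to retain the target (Theorems 4 and 5). The negative results apply to every post-processing rule, reach chance-level error, and use unique minimizers, so tie-breaking cannot help. In particular, the logistic and hinge surrogates, which behave alike in [12], fail for different reasons.

**Organization.** Section 2 gives definitions. Section 3 presents the repair, and Section 4 the impossibility result and the classification. Section 5 treats finite samples, and Section 6 concludes. Proofs are in the appendix.

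## 2 Formal Definitions: Realizability, Surrogates, Decoders

**Realizability.** All distributions have bounded support. Let
$$\mathcal Z=\{\mathbf z\in\mathbb R^n:\langle\mathbf z,\mathbf 1\rangle=0\},\qquad \mathcal C_y=\{\mathbf z\in\mathcal Z:z_y>z_k\ \ \forall k\ne y\},$$
and let $\overline{\mathcal C}_y$ be the closure of $\mathcal C_y$. We identify an affine map $\mathbf x\mapsto W\bar{\mathbf x}$, where $\bar{\mathbf x}=(\mathbf x,1)$, with the matrix $W$, and use the Frobenius norm and inner product. Let $\mathcal G$ be the space of affine maps $\mathbb R^d\to\mathcal Z$.

**Definition 1** ($\mathcal H_{\rm lin}$-realizability). *$D$ is* realizable *if some $\mathbf g^*\in\mathcal G$ satisfies $\mathbf g^*(X)\in\mathcal C_Y$ almost surely.*

Ties are excluded, since otherwise $\mathbf g^*=\mathbf 0$ would explain every labeling.

**Surrogates.** A surrogate is a map $\psi:[n]\times\mathcal U\to\mathbb R_+$, where $\mathcal U$ is $\mathbb R^n$ or $\mathcal Z$. The class $\mathcal F_{\rm lin}$ consists of the affine maps $\mathbb R^d\to\mathcal U$. Gradients and subgradients of $\psi(y,\cdot)$ are taken in $\mathcal U$. A permutation $\pi$ of $[n]$ acts on vectors by $(\pi\mathbf u)_{\pi(k)}=u_k$.

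**Definition 2** (Admissible surrogates). *A surrogate is* admissible *if it is of one of two types.*

- One-vs-all: *$\mathcal U=\mathbb R^n$ and $\psi(y,\mathbf u)=\phi_1(u_y)+\sum_{k\ne y}\phi_0(-u_k)$, where $\phi_0,\phi_1:\mathbb R\to\mathbb R_+$ are convex and nonincreasing, with negative right derivatives at $0$.*
- Sum-zero: *$\mathcal U=\mathcal Z$, each $\psi(y,\cdot)$ is convex, $\psi(\pi(y),\pi\mathbf u)=\psi(y,\mathbf u)$ for all $\pi$, and*
$$\Gamma:=\inf_{\mathbf u\notin\mathcal C_1}\psi(1,\mathbf u)-\inf_{\mathbf u}\psi(1,\mathbf u)>0.\tag{1}$$

Condition (1) is the pointwise form of realizable calibration [12]. Surrogates that depend only on score differences are treated as sum-zero surrogates by subtracting the mean score. Every surrogate in Table 1 is admissible.

**Definition 3** (Monotone and canonical surrogates). *$\psi$ is* monotone *if $\psi(y,\mathbf u+\mathbf z)\le\psi(y,\mathbf u)$ for all $y$, $\mathbf u$ and $\mathbf z\in\overline{\mathcal C}_y$. It is* canonical *if $\psi(y,\mathbf u)=\Phi(\mathbf u)-cu_y$ for some $c>0$ and some differentiable $\Phi:\mathcal U\to\mathbb R$.*

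A sum-zero surrogate is monotone exactly when it is nonincreasing in each margin $u_y-u_k$. A one-vs-all surrogate is never monotone (Lemma 7). It is canonical exactly when $\phi_0,\phi_1$ are differentiable and $\phi_1(t)-\phi_0(-t)$ is affine.

**Decoders.** Minimizers need not exist, so we allow approximate ones.

**Definition 4** ($\epsilon$-solution). *$\mathbf f\in\mathcal F_{\rm lin}$ is an* $\epsilon$-solution *for $D$ if $\mathrm{er}^\psi_D[\mathbf f]\le\inf_{\mathcal F_{\rm lin}}\mathrm{er}^\psi_D+\epsilon$ and $\mathrm{er}^\psi_D$ has a subgradient of norm at most $\epsilon$ at $\mathbf f$.*

An exact minimizer is an $\epsilon$-solution for every $\epsilon>0$. The minimizer of $\mathrm{er}^\psi_D[\mathbf f]+\frac\lambda2\|\mathbf f\|^2$ is one for small enough $\lambda$: its risk tends to the infimum, and the subgradient $-\lambda\mathbf f$ has norm at most $(2\lambda\,\mathrm{er}^\psi_D[\mathbf 0])^{1/2}$.

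**Definition 5** (Consistent decoders). *A* decoder *is any map $\Delta$ that takes $\mathbf f\in\mathcal F_{\rm lin}$, a distribution $\nu$ on $\mathbb R^d$ and a tolerance $\epsilon>0$, and returns a classifier. It is* data-free *if it ignores $\nu$. It is* consistent *for $\psi$ if, for every realizable $D$ with instance marginal $D_X$,*
$$\lim_{\epsilon\to0}\ \sup\big\{\mathrm{er}^{0\text{-}1}_D[\Delta(\mathbf f,D_X,\epsilon)]:\mathbf f\text{ is an $\epsilon$-solution for }D\big\}=0.$$

A decoder may use unlimited computation and may return a nonlinear classifier.

## 3 Canonical Surrogates over $\mathcal F_{\rm lin}$ Become $\mathcal H_{\rm lin}$-Consistent after Label-Free Distillation

Let $\psi$ be canonical. For $\mathbf f\in\mathcal F_{\rm lin}$, put $\mathbf q_{\mathbf f}(\mathbf x)=\nabla\Phi(\mathbf f(\mathbf x))/c$. For the one-vs-all logistic surrogate, $\Phi(\mathbf u)=\sum_k\ln(1+e^{u_k})$ and $c=1$, so $\mathbf q_{\mathbf f}$ lists the $n$ sigmoid outputs. Define the convex objective
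$$L_{\mathbf f,\nu}(\mathbf g)=\mathbf E_{X\sim\nu}\Big[\ln\sum_ke^{g_k(X)}-\langle\mathbf q_{\mathbf f}(X),\mathbf g(X)\rangle\Big],\qquad\mathbf g\in\mathcal G.\tag{2}$$
It involves no labels. Write $\mathrm{er}^{\rm mlog}_D$ for the multiclass logistic risk.

**Lemma 1** (The label-free objective reproduces the multiclass logistic risk). *For every $D$, $\mathbf f\in\mathcal F_{\rm lin}$ and $\mathbf g\in\mathcal G$,*
$$L_{\mathbf f,D_X}(\mathbf g)=\mathrm{er}^{\rm mlog}_D[\mathbf g]-\tfrac1c\big\langle\nabla\mathrm{er}^\psi_D[\mathbf f],\mathbf g\big\rangle.$$

At a minimizer $\mathbf f$ the last term vanishes, however badly $\operatorname{argmax}\circ\,\mathbf f$ classifies.

**Theorem 2** (Consistency of distillation). *Let $\psi$ be canonical, and let $\widehat{\mathbf g}$ minimize $L_{\mathbf f,D_X}$ over $\mathcal G_B=\{\mathbf g\in\mathcal G:\|\mathbf g\|\le B\}$. For every $D$,*
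$$\mathrm{er}^{\rm mlog}_D[\widehat{\mathbf g}]\le\min_{\mathbf g\in\mathcal G_B}\mathrm{er}^{\rm mlog}_D[\mathbf g]+\frac{2B}c\big\|\nabla\mathrm{er}^\psi_D[\mathbf f]\big\|.\tag{3}$$
*The decoder that returns $\operatorname{argmax}\circ\,\widehat{\mathbf g}$, with $B=\epsilon^{-1/2}$, is consistent for $\psi$.*

**Corollary 3** (An $\mathcal H_{\rm lin}$-consistency bound for linear one-vs-all logistic regression). *Suppose that, almost surely, $\|\bar X\|\le\rho$ and $g^*_Y(X)-\max_{k\ne Y}g^*_k(X)\ge\gamma>0$, where $\mathbf g^*\in\mathcal G_1$. If the one-vs-all logistic risk of $\mathbf f$ is within $\delta$ of its infimum over $\mathcal F_{\rm lin}$, then*
$$\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\,\widehat{\mathbf g}]\le\frac{(n-1)e^{-B\gamma}+B\rho\sqrt{2\delta}}{\ln2}.$$

For $0<\delta\le1$, the choice $B=\gamma^{-1}\ln(n/\sqrt\delta)$ gives error $O\big((\rho/\gamma)\sqrt\delta\,\ln(n/\delta)\big)$.

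**Remark 1** (The outputs are not normalized). The sigmoid outputs need not sum to one, and Lemma 1 uses them as they are. Thus (2) differs from ordinary cross-entropy distillation against normalized probabilities.

**Remark 2** (Comparison with $\mathcal F_{\rm spwlin}$). Both stages are convex, and the stage that sees labels consists of $n$ independent binary problems. The classes interact only in the unlabeled stage.

## 4 Surrogates That Are Neither Monotone nor Canonical Cannot Be Repaired

For a surrogate that is not canonical, Lemma 1 is unavailable. Its minimizer might still encode the target in some other way, since it has as many parameters as the target does. The next theorem rules this out.

**Theorem 4** (Conflicting targets with the same minimizer). *Let $\psi$ be admissible and not monotone, and let $\eta\in(0,1)$.*

*(a) If $d\ge2n-1$, there are finitely supported realizable distributions $D_1,\dots,D_n$ whose $\psi$-risks have the same unique minimizer over $\mathcal F_{\rm lin}$, such that every classifier $h$ satisfies*
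$$\frac1n\sum_{j=1}^n\mathrm{er}^{0\text{-}1}_{D_j}[h]\ge(1-\eta)\Big(1-\frac1n\Big).$$

*(b) Suppose also that $\psi$ is not canonical. If $2\le J\le n$ and $d\ge n+J(n-1)$, there are finitely supported realizable distributions $D_1,\dots,D_J$ with the same unique minimizer* **and the same instance marginal**, *such that every classifier $h$ satisfies*
$$\frac1J\sum_{j=1}^J\mathrm{er}^{0\text{-}1}_{D_j}[h]\ge(1-\eta)\Big(1-\frac1J\Big).$$

For $d\ge n^2$ we may take $J=n$. The bound is then optimal, because uniform guessing has error $1-1/n$.

**Idea of the construction.** An instance consists of blocks $(\mathbf u,\mathbf z^1,\dots,\mathbf z^J)$, and $D_j$ labels it by $\operatorname{argmax}\mathbf z^j$. We arrange for the minimizer to output $\mathbf u$ and ignore every block that might determine the label. After symmetrizing over classes and blocks, the optimality conditions for all $J$ problems reduce to at most five linear equations in the probabilities. A separation argument shows that these can be solved, with room to spare, unless the subgradients of $\psi$ obey a linear inequality. That inequality forces $\psi$ to be monotone or canonical.

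**Theorem 5** (Classification). *Let $\psi$ be admissible, $n\ge3$ and $d\ge3n-2$.*

*(a) $\psi$ has a consistent data-free decoder if and only if it is monotone. In that case argmax is such a decoder.*

*(b) $\psi$ has a consistent decoder if and only if it is monotone or canonical.*

**Remark 3** (A chance-level teacher with a perfect student). Apply Theorem 4(a) to one-vs-all logistic regression. On one of the $D_j$, the exact minimizer has argmax error at least $(1-\eta)(1-1/n)$. By (3), the error of its student tends to zero as $B\to\infty$.

**Remark 4** (Smoothness matters). The double hinge $\phi(t)=\max\{-t,(1-t)/2,0\}$ satisfies $\phi(t)-\phi(-t)=-t$, so its risk depends on the labels only through first moments [9]. It is not differentiable, so its one-vs-all surrogate has no consistent decoder.

**Remark 5** (Dimension). For one-vs-all surrogates, Theorem 5 holds for every $n\ge3$ as soon as $d\ge7$. Apply Theorem 4 with three classes, and give every unused class the constant score $-T$. For large $T$, this is an $\epsilon$-solution for all the $D_j$ at once.

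## 5 Implementation of the Repair on Finite Samples

Suppose the training instances are kept and their labels are discarded. The repair is then exact even when the first stage is regularized.

**Corollary 6** (Exact recovery of the empirical objective). *Let $\psi$ be canonical, and let $S$ be the empirical distribution of $m$ labeled examples. Let $\mathbf f$ minimize $\mathrm{er}^\psi_S[\mathbf f]+\frac\lambda2\|\mathbf f\|^2$ over $\mathcal F_{\rm lin}$, for any $\lambda>0$. Then*
$$L_{\mathbf f,S_X}(\mathbf g)-\tfrac\lambda c\langle\mathbf f,\mathbf g\rangle=\mathrm{er}^{\rm mlog}_S[\mathbf g]\qquad\forall\,\mathbf g\in\mathcal G.$$
*If $S$ is realizable, the left side has infimum zero, and any $\mathbf g$ that makes it smaller than $(\ln2)/m$ reproduces every training label.*

Fresh unlabeled data can be used instead. For the one-vs-all logistic surrogate, the stochastic gradients of (2) have norm at most $\rho\sqrt n$ when $\|\bar X\|\le\rho$. Averaged projected stochastic gradient descent on $M$ instances therefore minimizes (2) over $\mathcal G_B$ to expected accuracy $B\rho\sqrt{n/M}$ [11, Chapter 14]. Inequality (3) then holds in expectation with this term added.

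## 6 Conclusion

Realizable $\mathcal H$-inconsistency has two distinct causes. A canonical surrogate retains the target, and unlabeled data recovers it. An admissible surrogate that is neither canonical nor monotone can discard the target, so the training stage itself must change, for example by moving to $\mathcal F_{\rm spwlin}$. Our impossibility results concern population solutions and worst-case distributions. We have not classified asymmetric surrogates, or settled dimensions below those in Theorem 5 and Remark 5.

### Broader Impact

Corollary 6 has a privacy consequence. Anyone who knows the training instances and the regularization parameter can reconstruct all labels of a linearly separable training set from the exact one-vs-all logistic weights. Low accuracy of the released model is no protection.

# Appendix

## A Proof of Lemma 1

*Proof.* The function $\Phi$ is convex and differentiable, hence continuously differentiable. Since the support is bounded, we may differentiate under the expectation:
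$$\big\langle\nabla\mathrm{er}^\psi_D[\mathbf f],\mathbf g\big\rangle=c\,\mathbf E\big[\langle\mathbf q_{\mathbf f}(X),\mathbf g(X)\rangle-g_Y(X)\big].$$
Divide by $c$ and subtract from $\mathrm{er}^{\rm mlog}_D[\mathbf g]=\mathbf E[\ln\sum_ke^{g_k(X)}-g_Y(X)]$. ∎

## B Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* By Lemma 1, $L_{\mathbf f,D_X}$ and $\mathrm{er}^{\rm mlog}_D$ differ on $\mathcal G_B$ by at most $B\|\nabla\mathrm{er}^\psi_D[\mathbf f]\|/c$. This gives (3).

Let $D$ be realized by $\mathbf g^*$. The multiclass logistic loss of $T\mathbf g^*$ is almost surely at most $\ln n$ and tends to zero as $T\to\infty$. So the minimum in (3) tends to zero as $B\to\infty$. For an $\epsilon$-solution and $B=\epsilon^{-1/2}$, the last term of (3) is at most $2\sqrt\epsilon/c$. Finally, a misclassified point has multiclass logistic loss at least $\ln2$, so
$$\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\,\mathbf g]\le\mathrm{er}^{\rm mlog}_D[\mathbf g]/\ln2.\tag{4}$$
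Consistency follows. ∎

*Proof of Corollary 3.* Since $\ell''\le1/4$, the one-vs-all logistic risk has a $(\rho^2/4)$-Lipschitz gradient. A gradient step of size $4/\rho^2$ lowers it by at least $2\|\nabla\mathrm{er}^\psi_D[\mathbf f]\|^2/\rho^2$, and this is at most $\delta$. Hence $\|\nabla\mathrm{er}^\psi_D[\mathbf f]\|\le\rho\sqrt{\delta/2}$. Also $\mathrm{er}^{\rm mlog}_D[B\mathbf g^*]\le(n-1)e^{-B\gamma}$. Now apply (3) and (4). ∎

## C Proof of Theorem 4

We use standard facts on subgradients and conjugates [10]. The proof has four parts:

(1) We record properties shared by all admissible surrogates.

(2) We show that a certain subgradient inequality forces $\psi$ to be canonical.

(3) We deduce that the symmetrized optimality equations are solvable.

(4) We build the distributions.

### Part 1: Properties of admissible surrogates

A *triple* is $(y,\mathbf u,\mathbf r)$ with $\mathbf r\in\partial\psi(y,\mathbf u)$. It *pins* coordinate $k$ if $\mathbf r\in\partial\psi(y,\mathbf u')$ implies $u'_k=u_k$. Define
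$$\mathbf v(\mathbf u,\mathbf r)=\begin{cases}\langle\mathbf r,\mathbf u\rangle\in\mathbb R&\text{(sum-zero)},\\[2pt] \big(\langle\mathbf r,\mathbf u\rangle,\ \langle\mathbf r,\mathbf 1\rangle,\ \langle\mathbf r,\mathbf 1\rangle\langle\mathbf u,\mathbf 1\rangle\big)\in\mathbb R^3&\text{(one-vs-all)}.\end{cases}$$
We will use the vector $\mathbf z^\circ=\mathbf e_1+\mathbf e_2-2\mathbf e_3$, which lies in $\overline{\mathcal C}_1\cap\overline{\mathcal C}_2$.

**Lemma 7.** *Let $\psi$ be admissible.*

*(i) If $\langle\mathbf a,\mathbf v(\mathbf u,\mathbf r)\rangle\ge0$ for all triples, then $\mathbf a=\mathbf 0$.*

*(ii) Some triple and some $\mathbf z\in\overline{\mathcal C}_y$ have $\langle\mathbf r,\mathbf z\rangle<0$. A positive value also occurs if and only if $\psi$ is not monotone. One-vs-all surrogates are not monotone.*

*(iii) There are a multiple $\mathbf u^0\in\mathcal U$ of $\mathbf 1$ and, for each $y$, a triple $(y,\mathbf u^0,\mathbf r^{0,y})$ with $\mathbf v(\mathbf u^0,\mathbf r^{0,y})=\mathbf 0$.*

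*(iv) For each $k$, the points $\mathbf u$ of the triples that pin $k$ affinely span $\mathcal U$.*

*Proof.* For $\mathbf r\in\partial\psi(y,\mathbf u)$ and $\mathbf r'\in\partial\psi(y,\mathbf u+\mathbf z)$,
$$\langle\mathbf r,\mathbf z\rangle\le\psi(y,\mathbf u+\mathbf z)-\psi(y,\mathbf u)\le\langle\mathbf r',\mathbf z\rangle.$$
This proves the equivalence in (ii). We prove the other claims separately for the two types.

*Sum-zero surrogates.* Write $\varphi=\psi(1,\cdot)$. By (1), there is $\mathbf u^*$ with
$$\varphi(\mathbf u^*)<\inf_{\mathbf u\notin\mathcal C_1}\varphi(\mathbf u)\le\varphi(\mathbf 0).\tag{5}$$
In particular $\mathbf u^*\in\mathcal C_1$. By continuity, $\varphi(t\mathbf u^*)>\varphi(\mathbf u^*)$ for some $t\in(0,1)$. Every $\mathbf r\in\partial\varphi(t\mathbf u^*)$ then has $\langle\mathbf r,\mathbf u^*\rangle<0$. This proves (ii) and shows that $\mathbf v$ takes a negative value.

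A nonconstant convex function on $\mathcal Z$ is unbounded above. At a point with $\varphi(\mathbf u)>\varphi(\mathbf 0)$, every subgradient has $\langle\mathbf r,\mathbf u\rangle>0$. So $\mathbf v$ takes both signs, which proves (i). For (iii), take $\mathbf u^0=\mathbf 0$.

For (iv), consider the conjugate $\varphi^*$ on $\mathcal Z$. Its domain contains $\mathbf 0$, because $\varphi\ge0$. If the domain had empty interior, it would be orthogonal to some nonzero $\mathbf w\in\mathcal Z$. Then $\varphi$ would be constant on $\mathbf u^*+\mathbb R\mathbf w$, and by (5) this line would lie in $\mathcal C_1$. But $\mathcal C_1$ contains no line.

So the domain has nonempty interior, on which $\varphi^*$ is locally Lipschitz and almost everywhere differentiable. Suppose all these gradients vanished. Then $\varphi^*$ would be constant on the interior, and hence, being closed and convex, on its whole domain. This would give $\varphi(\mathbf 0)=-\inf\varphi^*=-\varphi^*(\mathbf 0)=\inf\varphi$, contradicting (5).

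Thus $\mathbf u=\nabla\varphi^*(\mathbf r)\ne\mathbf 0$ for some $\mathbf r$. Since $\mathbf r\in\partial\varphi(\mathbf u')$ is equivalent to $\mathbf u'\in\partial\varphi^*(\mathbf r)=\{\mathbf u\}$, the triple $(1,\mathbf u,\mathbf r)$ pins every coordinate. So do its images under permutations. The differences of the points $\pi\mathbf u$ include a nonzero multiple of each $\mathbf e_k-\mathbf e_l$, so these points affinely span $\mathcal Z$.

*One-vs-all surrogates.* Here $\mathbf r\in\partial\psi(y,\mathbf u)$ means that $r_y\in\partial\phi_1(u_y)$ and $-r_k\in\partial\phi_0(-u_k)$ for $k\ne y$. Right derivatives of convex functions are right-continuous, so there is $\theta>0$ such that all subgradients of $\phi_0,\phi_1$ on $[-\theta,\theta]$ are negative. Moreover, any $s\in\partial\phi_i(T)$ satisfies
$$0\le-sT/2\le\phi_i(T/2)-\phi_i(T)\to0\qquad(T\to\infty).$$

Fix $t\in[-\theta,\theta]$ and consider two families of triples, with $r_1$ chosen independently of $T$:
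$$y=1,\quad\mathbf u=(t,-T,\dots,-T);\qquad\qquad y=2,\quad\mathbf u=(t,T,-2T,\dots,-2T).$$
In the first family $r_1<0$, and in the second $r_1>0$. In both, $r_k=o(1/T)$ for $k\ge2$, and $\langle\mathbf u,\mathbf 1\rangle\to-\infty$ because $n\ge3$. Thus $\langle\mathbf r,\mathbf z^\circ\rangle\to r_1$, which proves (ii). Also,
$$\langle\mathbf a,\mathbf v(\mathbf u,\mathbf r)\rangle=r_1\big(a_1t+a_2+a_3\langle\mathbf u,\mathbf 1\rangle\big)+o(1).$$
Nonnegativity for both signs of $r_1$ forces first $a_3=0$ and then $a_1t+a_2=0$. Since $t\in[-\theta,\theta]$ is arbitrary, (i) follows.

For (iii), let $b$ minimize the coercive function $\phi_1(b)+(n-1)\phi_0(-b)$. There are $s_1\in\partial\phi_1(b)$ and $s_0\in\partial\phi_0(-b)$ with $s_1=(n-1)s_0$. Take $\mathbf u^0=b\mathbf 1$, and let $\mathbf r^{0,y}$ have entry $s_1$ at $y$ and $-s_0$ elsewhere. Its entries sum to zero, so $\mathbf v(\mathbf u^0,\mathbf r^{0,y})=\mathbf 0$.

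For (iv), let $p$ lie strictly between the right derivative of $\phi_i$ at $0$ and $0$. The minimizers of $\phi_i(t)-pt$ form a nonempty compact interval in $(0,\infty)$. Different values of $p$ give intervals with disjoint interiors, so for some $p=p_i$ the interval is a single point $t_i>0$. A triple pins $k$ if $y=k$ and $(u_k,r_k)=(t_1,p_1)$, or if $y\ne k$ and $(u_k,r_k)=(-t_0,-p_0)$. The corresponding points $\mathbf u$ fill two distinct parallel hyperplanes, which affinely span $\mathbb R^n$. ∎

### Part 2: A rigidity lemma

**Lemma 8.** *Let $\psi$ be admissible and $\alpha\ne0$. Suppose that $\alpha\langle\mathbf r-\mathbf r',\mathbf z\rangle\ge0$ for all triples $(y,\mathbf u,\mathbf r)$ and $(y',\mathbf u,\mathbf r')$ with a common $\mathbf u$, and all $\mathbf z\in\overline{\mathcal C}_y$. Then $\psi$ is canonical.*

*Proof.* Exchanging the two triples gives
$$\langle\mathbf r-\mathbf r',\mathbf z\rangle=0\qquad\forall\,\mathbf z\in\overline{\mathcal C}_y\cap\overline{\mathcal C}_{y'}.\tag{6}$$

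*One-vs-all surrogates.* Take $y=1$, $y'=2$, $\mathbf z=\mathbf z^\circ$ and $r_3=r'_3$. Then $r_1-r'_1=r'_2-r_2$. The left side is an arbitrary element of $\partial\phi_1(u_1)+\partial\phi_0(-u_1)$. The right side is an arbitrary element of $\partial\phi_1(u_2)+\partial\phi_0(-u_2)$. Since $u_1,u_2$ are arbitrary, there is a constant $c$ with
$$\partial\phi_1(t)+\partial\phi_0(-t)=\{-c\}\qquad\forall\,t.$$
Setting $t=0$ shows that $c>0$. Both subdifferentials are singletons, so both functions are differentiable, and $\phi_1(t)=\phi_0(-t)-ct+c_0$ for a constant $c_0$. Hence $\psi(y,\mathbf u)=\sum_k\phi_0(-u_k)+c_0-cu_y$.

*Sum-zero surrogates.* Take $y=y'$ in (6). Since $\mathcal C_y$ spans $\mathcal Z$, subgradients are unique, so each $\psi(y,\cdot)$ is differentiable.

For $y\ne y'$, the cone $\overline{\mathcal C}_y\cap\overline{\mathcal C}_{y'}$ spans the hyperplane $H_{yy'}=\{\mathbf z\in\mathcal Z:z_y=z_{y'}\}$. So (6) gives scalars $c_{yy'}(\mathbf u)=c_{y'y}(\mathbf u)$ with
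$$\nabla\psi(y,\mathbf u)-\nabla\psi(y',\mathbf u)=-c_{yy'}(\mathbf u)(\mathbf e_y-\mathbf e_{y'}).\tag{7}$$
Summing (7) cyclically over three distinct labels shows that their three coefficients agree. Hence all the coefficients equal a single function $c(\mathbf u)$.

By (7), $\psi(y,\cdot)-\psi(y',\cdot)$ is invariant under translation by $H_{yy'}$. So is its gradient, and therefore so is $c(\cdot)$. Since $H_{12}+H_{13}=\mathcal Z$, the function $c$ is constant.

The functions $\psi(y,\mathbf u)+cu_y$ now have equal gradients, and by symmetry they agree at $\mathbf 0$. They are therefore a single differentiable function $\Phi$. Finally, (5) and symmetry give $0<\psi(2,\mathbf u^*)-\psi(1,\mathbf u^*)=c(u^*_1-u^*_2)$, so $c>0$. ∎

### Part 3: Solving the symmetrized equations

Take $J=1$ for statement (a) of the theorem, and the given $J\ge2$ for statement (b). An *atom* $A$ consists of a point $\mathbf u$, triples $(y_j,\mathbf u,\mathbf r^j)$ and vectors $\mathbf z^j\in\mathcal C_{y_j}$, for $j\in[J]$. Its *signature* is
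$$\mathbf s(A)=\Big(\sum_j\mathbf v(\mathbf u,\mathbf r^j),\ \ \sum_j\langle\mathbf r^j,\mathbf z^j\rangle,\ \ \sum_{i\ne j}\langle\mathbf r^i,\mathbf z^j\rangle\Big),$$
where the last coordinate is omitted if $J=1$.

**Claim.** *The origin is an interior point of the convex hull of the signatures.*

Suppose not. Then some nonzero $(\mathbf a,\alpha,\beta)$ has nonnegative inner product with every signature, where $\beta$ is absent if $J=1$. By continuity, this remains true when $\mathbf z^j\in\overline{\mathcal C}_{y_j}$.

Take all $J$ triples equal and all $\mathbf z^j=\mathbf 0$. Lemma 7(i) gives $\mathbf a=\mathbf 0$. Next take $(y_1,\mathbf r^1,\mathbf z^1)=(y,\mathbf r,\mathbf z)$, and $(y_j,\mathbf r^j,\mathbf z^j)=(y',\mathbf r',\mathbf 0)$ for $j\ge2$. This gives
$$\alpha\langle\mathbf r,\mathbf z\rangle+(J-1)\beta\langle\mathbf r',\mathbf z\rangle\ge0\qquad\forall\,\mathbf z\in\overline{\mathcal C}_y.\tag{8}$$
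Since $\psi$ is not monotone, $\langle\mathbf r,\mathbf z\rangle$ takes both signs by Lemma 7(ii). Choosing $(y',\mathbf r')=(y,\mathbf r)$ therefore yields $\alpha+(J-1)\beta=0$.

If $J=1$, then $\alpha=0$, a contradiction. If $J\ge2$, then $\alpha\ne0$ and (8) becomes the hypothesis of Lemma 8. So $\psi$ is canonical, again a contradiction. This proves the claim.

Choose a finite set $\mathcal A$ of atoms whose signatures have the origin in the interior of their convex hull $K$. To do so, take a small simplex around the origin and write each vertex as a finite convex combination of signatures. By adding finitely many atoms, we may also assume:

$(\ast)$ For each $k$, the points $(\mathbf u,\mathbf z^1,\dots,\mathbf z^J)$ of those atoms in $\mathcal A$ whose first triple pins $k$ affinely span $\mathcal U\times\mathcal Z^J$.

This is possible by Lemma 7(iv), because each $\mathbf z^j$ ranges over an open subset of $\mathcal Z$.

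For $\tau>0$, let $A_\tau$ be the atom with
$$\mathbf u=\mathbf u^0,\qquad y_j=j,\qquad\mathbf r^j=\mathbf r^{0,j},\qquad\mathbf z^j=\tau(\mathbf e_j-\mathbf 1/n).$$
By Lemma 7(iii), $\mathbf s(A_\tau)\to\mathbf 0$ as $\tau\to0$. Fix $\tau$ so small that $-\frac{1-\eta}\eta\mathbf s(A_\tau)$ is interior to $K$. This point is then a convex combination of the signatures of $\mathcal A$ with all weights positive. Mixing that combination with $A_\tau$ gives a finitely supported random atom $A$ such that
$$\mathbf E[\mathbf s(A)]=\mathbf 0,\qquad\mathbf P(A=A_\tau)\ge1-\eta,\qquad\mathbf P(A=A')>0\quad\forall A'\in\mathcal A.\tag{9}$$

### Part 4: The distributions

Identify $\mathbb R^d$ linearly with $\mathcal U\times\mathcal Z^J\times\mathbb R^{d'}$. The assumption on $d$ gives $d'\ge0$. Independently of $A$ and of each other, draw a uniform permutation $\pi$ of $[n]$, a uniform permutation $\sigma$ of $[J]$, and a uniform $\xi\in\{\pm1\}^{d'}$. Set
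$$X=(U,Z^1,\dots,Z^J,\xi),\qquad U=\pi\mathbf u,\qquad Z^j=\pi\mathbf z^{\sigma(j)},$$
$$Y_j=\pi(y_{\sigma(j)}),\qquad R^j=\pi\mathbf r^{\sigma(j)}.$$
Let $P_j$ be the law of $(X,Y_j)$. These laws are finitely supported and have the same instance marginal. Each is realizable, since $Z^j\in\mathcal C_{Y_j}$. Both types of surrogate are permutation symmetric, so $R^j\in\partial\psi(Y_j,U)$.

*The projection $\mathbf f^0(X)=U$ minimizes the risk under every $P_j$.* We first show that
$$\mathbf E[R^j\bar X^\top]=0.\tag{10}$$
The vector $\mathbf E[R^j]$ is permutation invariant. Its entries sum to zero, automatically in the sum-zero case and by (9) in the one-vs-all case. So $\mathbf E[R^j]=\mathbf 0$. Independence gives $\mathbf E[R^j\xi^\top]=0$.

The matrices $\mathbf E[R^jU^\top]$ and $\mathbf E[R^j(Z^i)^\top]$ are invariant under simultaneous permutation of rows and columns. Each therefore has the form $pI+q\mathbf 1\mathbf 1^\top$, and vanishes if its trace and the sum of its entries both vanish. Averaging over $\sigma$, the traces for $U$, for $Z^j$, and for $Z^i$ with $i\ne j$ are respectively
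$$\frac1J\,\mathbf E\sum_l\langle\mathbf r^l,\mathbf u\rangle,\qquad\frac1J\,\mathbf E\sum_l\langle\mathbf r^l,\mathbf z^l\rangle,\qquad\frac1{J(J-1)}\,\mathbf E\sum_{l\ne l'}\langle\mathbf r^l,\mathbf z^{l'}\rangle.$$
All are zero by (9). The entry sum for $Z^i$ is zero because $Z^i\in\mathcal Z$. The entry sum for $U$ is $\frac1J\mathbf E\sum_l\langle\mathbf r^l,\mathbf 1\rangle\langle\mathbf u,\mathbf 1\rangle$, which is zero automatically or by (9). This proves (10).

For any $\mathbf f\in\mathcal F_{\rm lin}$, convexity gives
$$\psi(Y_j,\mathbf f(X))\ge\psi(Y_j,\mathbf f^0(X))+\langle R^j,\mathbf f(X)-\mathbf f^0(X)\rangle.\tag{11}$$
The last term has mean zero by (10), so $\mathbf f^0$ is a minimizer.

*The minimizer is unique.* If $\mathbf f$ is also a minimizer for $P_j$, then (11) is an equality at every outcome of positive probability. Equality implies $R^j\in\partial\psi(Y_j,\mathbf f(X))$. Fix $k$, and consider the outcomes in which $\pi$ is the identity, $\sigma(j)=1$, and $A$ is an atom of $\mathcal A$ whose first triple pins $k$. At all of them, $f_k(X)=f^0_k(X)$. By $(\ast)$, and because $\xi$ takes every sign pattern, these instances affinely span $\mathbb R^d$. So $f_k=f^0_k$ for every $k$.

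*Proof of (b).* Take $D_j=P_j$. When $A=A_\tau$, the labels $Y_1,\dots,Y_J$ are distinct, so $h(X)$ equals at most one of them. This event has probability at least $1-\eta$, which gives the bound.

*Proof of (a).* Here $J=1$. Let $\kappa$ be a cyclic permutation of order $n$, and let $D_j$ be the law of $\big((U,\kappa^jZ^1,\xi),\,Y_1\big)$ for $j\in[n]$. Each $D_j$ arises from $P_1$ by an invertible linear change of the instance that preserves $U$. So it is realizable and has the unique minimizer $\mathbf f^0$.

Conditionally on $A=A_\tau$, the example defining $D_j$ has the law of
$$\Big(\big(\mathbf u^0,\ \tau(\mathbf e_N-\mathbf 1/n),\ \xi\big),\ \ \kappa^{-j}(N)\Big),$$
where $N$ is uniform on $[n]$ and independent of $\xi$. The instance does not depend on $j$, while the label runs through all of $[n]$ as $j$ does. So any classifier is correct for exactly one $j$, and the bound follows. ∎

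## D Proof of Theorem 5

*Proof.* An exact minimizer is an $\epsilon$-solution for every $\epsilon$. If $\psi$ is not monotone, a data-free decoder given the common minimizer in Theorem 4(a) returns the same classifier for all the $D_j$. Its average error is bounded away from zero for every $\epsilon$, so it is not consistent. If $\psi$ is also not canonical, Theorem 4(b) with $J=2$ gives the same conclusion for every decoder. This proves necessity in both statements.

Theorem 2 gives sufficiency for canonical surrogates. For monotone surrogates we use the scaling argument of Long and Servedio [7]. A monotone admissible surrogate is of sum-zero type, by Lemma 7(ii). Put $\psi_{\min}=\inf_{\mathbf u}\psi(y,\mathbf u)$, which does not depend on $y$.

Let $\mathbf z\in\mathcal C_y$ and $\mathbf u\in\mathcal Z$. For large $T$ we have $T\mathbf z-\mathbf u\in\mathcal C_y$, and hence $\psi(y,T\mathbf z)\le\psi(y,\mathbf u)$. Thus $\psi(y,T\mathbf z)\to\psi_{\min}$. Also $\psi(y,T\mathbf z)\le\psi(y,\mathbf 0)$ for all $T\ge0$. For realizable $D$, dominated convergence along $T\mathbf g^*$ gives $\inf_{\mathcal F_{\rm lin}}\mathrm{er}^\psi_D=\psi_{\min}$.

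By (1), a point misclassified by argmax has loss at least $\psi_{\min}+\Gamma$. So every $\epsilon$-solution has argmax error at most $\epsilon/\Gamma$. ∎

## E Proof of Corollary 6

*Proof.* Optimality gives $\nabla\mathrm{er}^\psi_S[\mathbf f]=-\lambda\mathbf f$, and the identity is Lemma 1 with $D=S$. If $S$ is realizable, the infimum is zero by the scaling argument in Appendix B. By (4), a value below $(\ln2)/m$ gives training error below $1/m$, which means no errors. ∎
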